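# ON DIMINISHING RETURNS IN THE *P*-COVERAGE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We study the $p$-coverage problem with an arbitrary 0/1 covering matrix, non-negative penalties and equal setup costs. On the real line the optimal total penalty is known to be a convex function of the number of open facilities. We show that a matrix and all its submatrices have this property if and only if the matrix avoids one $6\times4$ submatrix, the long claw. We then show that the problem can be solved in strongly polynomial time for every such matrix. Hence, in every class of matrices closed under taking submatrices, diminishing returns imply polynomial solvability.*

**OR/MS subject classification:** Facilities/equipment planning, location, discrete: maximal covering; Networks/graphs, matchings: alternating paths; Analysis of algorithms: strongly polynomial algorithms

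## 0. Introduction

Van Hoesel and Wagelmans (1991), following Hassin and Tamir (1991), solve the $p$-coverage problem on the real line by opening one more facility at a time. Their Theorem 1 says that consecutive optimal solutions interleave. Their Theorem 2 says that the optimal total penalty is convex in the number of facilities. They close by suggesting a search for other problems with structure of this kind.

Later work has mostly stayed on the line. The underlying shortest path problem can now be solved in $O(n\log n)$ time (Chi and Lian, 2026). Convexity is exploited for interval stabbing by Brank and Hočevar (2026), and for facilities that cover intervals of clients by Manurangsi and Sornat (2026). However, convexity also holds when every facility covers at most two clients. There it comes from matching theory, and neither an ordering nor an integral linear relaxation is available. Bringmann et al. (2016) extend the solvability of the unweighted complete covering problem from this case to a larger class, the (3,5)-systems.

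In this paper we determine exactly which matrices have the convexity property together with all their submatrices, and we solve the problem with equal setup costs for all of them. The class contains the covering matrices of all the cases just mentioned. To our knowledge, neither the characterization nor a polynomial algorithm for this class has been published.

The outline of the algorithm comes from Minty (1980), who finds maximum weight stable sets in claw-free graphs. We take from him the division into black and white elements, the notion of a wing and the final reduction to matching. The need to treat cycles of length two separately was noticed in that setting by Nakamura and Tamura (2001). Our matrices may contain short claws, and the gain from a facility depends on its neighbors in the solution. The structure needed for matching is therefore absent at first, and we create it by an elimination procedure. For the different problem of stable sets in graphs without a long claw, a quasi-polynomial algorithm is given by Gartland et al. (2024).

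Section 1 describes the problem. Section 2 proves the characterization and an analog of the interleaving theorem. Section 3 studies the surroundings of an optimal solution, and Section 4 gives the algorithm. Special cases are listed in Section 5, and Section 6 contains concluding remarks.

## 1. Problem description

There are $m$ clients and $n$ sites. In the 0/1 matrix $A$ we have $a_{ij}=1$ if site $j$ *covers* client $i$; otherwise the site *misses* the client. Client $i$ has a penalty $b_i\ge0$. For a set $X$ of sites, $w(X)$ is the total penalty of the clients covered by $X$. A set of $q$ sites is *optimal* if it maximizes $w$ among sets of that size, and

$$B(q)=\sum_i b_i-\max_{|X|=q}w(X),\qquad q=0,\dots,n.$$

When setup costs are equal, the $p$-coverage problem is solved by finding an optimal $q$-set for every $q\le p$.

A *long claw* is a submatrix which, up to the order of rows and columns, equals

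$$\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix}.$$

We denote it by $(a;x_1,x_2,x_3)$, where the *center* $a$ is the first column and the *leaves* $x_i$ are the others. Among these four sites, the *inner* client of $x_i$ is covered by exactly $a$ and $x_i$, and its *outer* client by $x_i$ alone. The presence of a long claw can be tested by inspecting all quadruples of sites.

## 2. Convexity and the structure of optimal solutions

Assume that $A$ has no long claw. Let $S$ be an optimal $p$-set and let $q>p$. Let $T$ be a *closest* optimal $q$-set, i.e., one that minimizes $|T\setminus S|$. A client is *shared* if it is covered by $S$ and by $T$, but not by $S\cap T$.

If $s\in S\setminus T$ and $t\in T\setminus S$, then $T-t+s$ is closer to $S$ and therefore not optimal. Hence

$$t\text{ covers a client missed by all other sites of }T+s. \tag{1}$$

**Lemma 1** For every $s\in S\setminus T$ there is a set $\Gamma(s)\subseteq T\setminus S$ of at most two sites that covers all shared clients covered by $s$.

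**Proof** Take a minimal set with the covering property. Any three of its members would be the leaves of a long claw with center $s$. The inner clients exist by minimality and the outer clients by (1). □

An *exchange graph* is a bipartite graph between $S\setminus T$ and $T\setminus S$ in which every site of $S\setminus T$ has at most two links, and every shared client is covered by both sites of some link. Linking each $s$ to $\Gamma(s)$ gives an exchange graph $G$.

**Lemma 2** Every exchange graph has a component $U$ with $|S\triangle U|=p+1$, $|T\triangle U|=q-1$ and
$$w(S\triangle U)+w(T\triangle U)\ge w(S)+w(T).$$

**Proof** A component with $d$ sites of $S$ has at most $2d$ links, and hence at most $d+1$ sites of $T$. Because $q>p$, some component $U$ attains this bound.The sets $S\triangle U$ and $T\triangle U$ have the same union and intersection as $S$ and $T$. Each contains one site of every link, so both cover every shared client. □

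**Theorem 1** For a 0/1 matrix $A$ the following are equivalent.

(a) $A$ has no long claw.

(b) $B$ is convex for every submatrix of $A$ and all non-negative penalties.

(c) $B$ is convex for every submatrix of $A$ with unit penalties.

**Proof** Property (a) passes to submatrices, and Lemma 2 with $q=p+2$ gives (b). Clearly (b) implies (c). For the long claw with unit penalties, $B(1)=3$, $B(2)=2$ and $B(3)=0$. Hence (c) implies (a). □

From here to the end of Section 4, $A$ has no long claw. A client is *private* to $s\in S$ if $s$ is the only site of $S$ that covers it.

**Theorem 2** Let $S$ be an optimal $p$-set and $T$ a closest optimal $(p+1)$-set. Then $S\triangle T$ can be ordered as $t_0,s_1,t_1,\dots,s_k,t_k$, with $s_i\in S$ and $t_i\in T$, such that:

(a) each of $t_{i-1},t_i$ covers a private client of $s_i$ that the other misses;

(b) every shared client covered by $s_i$ is covered by $t_{i-1}$ or $t_i$;

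(c) if $k\ge1$, each $t_i$ misses some private client of every site of $S$, and covers private clients of at most two sites of $S$.

**Proof** Let $k=|S\setminus T|$. The set $S\triangle U$ of Lemma 2 is optimal, so it equals $T$. Hence every exchange graph is connected. It has $2k+1$ sites and at most $2k$ links, so it is a tree with exactly $2k$ links.

In particular, no link $st$ of $G$ can be deleted. So for some shared client, $st$ is the only link both of whose sites cover it. Any other site of $S$ covering this client would supply a second such link. The client is therefore private to $s$, and it is missed by the other member of $\Gamma(s)$.

If some $t\in T$ had three links, these clients would give a long claw with center $t$. So $G$ is a path, and (a) and (b) follow.

For (c), suppose that $t\in T\setminus S$ covers all private clients of $s'\in S$. If $s'\notin T$, replace the two links at $s'$ by $s't$. This gives an exchange graph with too few links.

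So let $s'\in T$, and let $E$ be the set of clients covered by $s'$ and by no other site of $T$. If $E$ were empty, then $w(T)\le w(S)$ and $k=0$. Take $e\in E$. Since $t$ misses $e$, this client is not private to $s'$, and it is covered by some $s\in S\setminus T$.

The site $s$ covers all of $E$. Otherwise $s'$ and the two members of $\Gamma(s)$ would be the leaves of a long claw with center $s$, by (a) and (1). Hence $T-s'+s$ is another closest optimal set. It contains $t$ but not $s'$, which we have just excluded.

Finally, if $t$ covered private clients of three sites of $S$, they would now be the leaves of a long claw with center $t$. □

## 3. The surroundings of an optimal solution

Fix $S$. Its sites are called *black* and all others *white*. A client is *free* if no black site covers it, and *multiple* if at least two do.

A white site is an *edge* if it covers private clients of exactly two black sites, its *ends*, and misses some private client of every black site. The edges form a multigraph on $S$. By Theorem 2, $t_1,\dots,t_{k-1}$ is a path in this multigraph. A class of parallel edges is a *wing*. The results of this section remain valid if some edges are deleted.

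When we work at a black site $s$, we use the following notation for edges $x,y$ at $s$.

- $\bar x$ is the *far end* of $x$, i.e., the end other than $s$.
- The capital $X$ is the non-empty set of private clients of $s$ covered by $x$.
- $x$ and $y$ are *comparable* if $X\subseteq Y$ or $Y\subseteq X$.
- The *meet* $x\wedge y$ consists of $X\cap Y$ and the free clients covered by both edges.
- $(x,y)$ is a *good pair* if $x$ and $y$ are incomparable and lie in different wings.

Paths and cycles never repeat a black site. They are *good* if all their pairs of consecutive edges are good.

Most proofs below exhibit a long claw. Unless another client is named, we use the following ones.

- The outer client of a white leaf is a private client of its far end.
- The outer client of a black leaf is a private client missed by the center.
- The inner client of a black leaf that is an end of the center is a private client covered by the center.

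In checking these choices, note that a private client of $s$ is missed by all other black sites and by all edges not at $s$.

**Lemma 3** (a) Two edges that cover a common free client have a common end.

(b) If $x,y$ lie in different wings at $s$ and $X\subsetneq Y$, then $x\wedge y=X$.

**Proof** Otherwise a common free client serves as the inner client of $x$ in $(y;x,s,\bar y)$, where $s,\bar y$ are the ends of $y$. In (b), the inner client of $s$ is taken from $Y\setminus X$. □

**Lemma 4** Let $x,y$ lie in different wings at $s$. Let $e$ be a client missed by $y$ and covered by $s$ and by another black site $s'\notin\{\bar x,\bar y\}$.

(a) If $(x,y)$ is good, then $x$ covers $e$.

(b) If $X\cap Y\neq\emptyset$ and $x$ covers $e$, then $\bar x$ covers $e$.

**Proof** Otherwise $(s;x,y,s')$, respectively $(x;y,s',\bar x)$, is a long claw in which $e$ is the inner client of $s'$. □

The two parts together give:

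$$\begin{gathered}\text{if }(x,y)\text{ is good},\ X\cap Y\ne\emptyset,\text{ and }y\text{ misses a client whose}\\ \text{only black sites are }s\text{ and }s',\text{ then }s'\in\{\bar x,\bar y\}.\end{gathered}\tag{2}$$

**Lemma 5** Let $W$ be a good path or cycle with at least three edges. Let $e$ be a multiple client that is covered by an interior black site $s$ of $W$ and missed by both edges $x,y$ of $W$ at $s$. Then all edges of $W$ miss $e$. Moreover, the black sites covering $e$ are $s$ and one of $\bar x,\bar y$, unless $W$ is a triangle and they are its three corners.

**Proof** If an edge $v$ of $W$ covers $e$, then $(s;x,y,v)$ is a long claw. The outer clients exist because $v$ forms a good pair with $x$ or $y$ wherever they share an end.

By Lemma 4(a), only $s,\bar x,\bar y$ can be black sites covering $e$. If all three do, apply Lemma 4(a) at one of $\bar x,\bar y$ that is interior. It shows that $\bar x$ and $\bar y$ are neighbors on $W$. □

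Three edges $x,y,z$ at $s$ are *tame* if

(A) one of $X,Y,Z$ is contained in the union of the other two, and

(B) for each of the three edges, its meets with the other two are nested.

**Lemma 6** (a) Three edges from three different wings at $s$ are tame.

(b) Let $x,y,z$ be tame, with $x,y$ incomparable. Then either $Z\subseteq X\cap Y$, or $z$ is comparable with exactly one of $x,y$. If that one is $x$, then $z\wedge y=x\wedge y$.

**Proof** (a) A failure of (A) gives the long claw $(s;x,y,z)$. A failure of (B) for $x$ gives $(x;y,z,\bar x)$.

(b) By (A) and (B), one of the three sets is contained in another. So $z$ is comparable with, say, $x$. If $Z\not\subseteq X\cap Y$, then $X\cap Z\not\subseteq Y$. By (B), both $x\wedge y$ and $z\wedge y$ lie in $x\wedge z$, so they are equal. Then $Z\cap Y=X\cap Y$ is neither $Z$ nor $Y$. □

In particular, if one edge of a tame triple is incomparable with the other two, then those two are comparable and it has the same meet with both.

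For an edge $t$, let $L(t)$ consist of the clients whose black sites are exactly the ends of $t$, and which are missed by $t$ and by at least one edge that forms a good pair with $t$. The next lemma shows that the loss of these clients can be charged to $t$ alone.

**Lemma 7** If $x,t,z$ is a good path, then $x$ and $z$ miss every client of $L(t)$.

**Proof** Let $e\in L(t)$ be missed by $x'$, where $(x',t)$ is good, say at the common end of $x$ and $t$. If $x'$ lies in the wing of $x$, then Lemma 5 for the path $x',t,z$ shows that $z$ misses $e$. Otherwise $x,x'$ are comparable by Lemma 6, and $x$ misses $e$ by Lemma 4(b). In both cases Lemma 5 for $x,t,z$ completes the proof. □

We now compare two good pairs $(x,y)$ and $(x',y')$ at one black site, with $y,y'$ in the same wing. They are *crossed* if

- $x$ is comparable with $y'$,
- $x'$ is comparable with $y$, and
- $x\wedge y=x'\wedge y'$.

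Crossed pairs have $x\ne x'$ and $y\ne y'$.

**Lemma 8** Suppose that the triples $x,x',y$ and $x,x',y'$ are tame. If $x,x'$ are incomparable, the pairs are crossed. Otherwise

$$x'\wedge y\subseteq x\wedge y\quad\text{and}\quad x\wedge y'\subseteq x'\wedge y'. \tag{3}$$

**Proof** In the first case Lemma 6 gives the two comparabilities, and shows that both meets equal $x\wedge x'$. In the second case it gives $x'\wedge y=x\wedge y$ or $X'\subseteq X\cap Y$. The latter implies $x'\wedge y=X'$ by Lemma 3(b). The other inclusion is symmetric. □

Triples with two edges in one wing need not be tame. They do become tame next to a crossing.

**Lemma 9** Let $y,y'$ have ends $s,u$, and let $(z,y),(z',y')$ be crossed at $u$. Let $x$ lie in another wing at $s$.

(a) The triple $x,y,y'$ satisfies (A), and (B) for $x$.

(b) If $x$ and $z$ have no common end, it satisfies (B) for $y'$ once the free clients covered by $z$ are disregarded. The same holds with $z',y$ in place of $z,y'$.

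**Proof** At $u$, the edges $y,z'$ are comparable, and each covers a private client outside the common meet of the two pairs. Hence some private client $g$ of $u$ is covered by $y,z'$ and missed by $y',z$. Likewise some private client $g'$ of $u$ is covered by $y',z$ and missed by $y,z'$.

Part (a) is proved as Lemma 6(a), with $g,g'$ as the outer clients of $y,y'$. A failure of (b) gives the long claw $(y';x,y,z)$, where $g'$ is the inner client of $z$ and $g$ is the outer client of $y$. □

By Lemma 3(a), the disregarded clients are missed by the whole wing of $x$. So if $x$ has no end in common with $z$ or $z'$, we may treat the triple as tame. All conclusions about comparability, and about meets between the two wings, remain valid.

## 4. Solving the *p*-coverage problem

Given an optimal $p$-set $S$, we construct an optimal $(p+1)$-set. For the analysis, let $T$ be the closest optimal $(p+1)$-set with the largest value of $\sum_{j\in T}2^j$. We use the notation of Theorem 2.

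The case $k\le4$ is handled by enumeration. For $k\ge5$ we try all choices of $t_0,s_1,t_1,s_2,t_2$ and of $t_{k-2},s_{k-1},t_{k-1},s_k,t_k$. A choice is abandoned if a step below cannot be carried out, and we keep the best set found. So we may assume that the choice is correct.

Delete $t_0,t_k$ from the multigraph if they are edges. Also delete all edges at $s_1,s_2,s_{k-1},s_k$ other than $t_1,t_2,t_{k-2},t_{k-1}$. Let $P$ be the good path $t_1,\dots,t_{k-1}$ from $s_1$ to $s_k$.

### The value of a path

For a set $E$ of clients, let $\beta(E)$ be the total penalty of those members that $t_0$ and $t_k$ miss. Let $\Pi(s)$ be the set of private clients of $s$, and let $F(t)$ be the set of free or private clients covered by $t$. Put $g(t)=\beta(F(t))-\beta(L(t))$. For a path $W$ define

$$\operatorname{val}(W)=\sum_{t\in W}g(t)-\sum_{s}\big[\beta(\Pi(s))+\beta(x\wedge y)\big], \tag{4}$$

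where $s$ ranges over the interior black sites of $W$, and $x,y$ are the edges of $W$ at $s$.

Let $W$ be a path from $s_1$ to $s_k$. Let $T(W)$ arise from $S$ by removing the black sites of $W$ and adding its edges and $t_0,t_k$. Then $|T(W)|=p+1$.

Let $L_0$ consist of the clients whose black sites are exactly $s_1,s_k$ and which $t_1,t_{k-1}$ miss. We call $W$ *safe* if every multiple client missed by $T(W)$ lies in $L_0$ or in $L(t)$ for some edge $t$ of $W$. Put

$$C=w(S+t_0+t_k)-\beta(\Pi(s_1))-\beta(\Pi(s_k))-\beta(L_0).$$

**Lemma 10** Every good path from $s_1$ to $s_k$ is safe. Every safe path satisfies $w(T(W))\ge C+\operatorname{val}(W)$, and equality holds for $P$.

**Proof** The first statement follows from Lemma 5.

Private clients are counted exactly in $C+\operatorname{val}(W)$. So are free clients: by Lemma 3(a), at most two edges of $W$ cover a given one, and these are consecutive. Safety says that every lost multiple client is subtracted.

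On $P$, the clients of $L(t)$ are missed by all edges, by Lemmas 7 and 5. For $t=t_1$ we use, in place of Lemma 7, that $t_2$ is its only good partner, and similarly for $t_{k-1}$. A client of $L_0$ missed by $t_0$ is missed by $T$, by Theorem 2(b). These sets are disjoint, so nothing is subtracted unnecessarily. □

Of two paths through the same sequence of black sites, the *better* one has the larger value. Ties are decided by $\sum 2^j$ over the edges. By Lemma 10 and the choice of $T$,

$$\text{no safe path is better than }P. \tag{5}$$

### Runs

A good pair $(x,y)$ at $s$ is *dominant* if $Z\subseteq X\cap Y$ for every edge $z$ in a third wing at $s$. All dominant pairs at $s$ use the same two wings. Otherwise each of two dominant pairs would have an edge outside the wings of the other, and the sets of these two edges would properly contain each other.

If $s\ne s_2,s_{k-1}$ has a dominant pair, we call all good pairs between its two wings *straight*. No other pair is straight.

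**Lemma 11** Let $(x,y),(x',y')$ be good pairs at $s$, with $y,y'$ in the same wing. Suppose that they are not crossed and not both straight. Then either (3) holds, or

$$x\wedge y'\subseteq x\wedge y\quad\text{and}\quad x'\wedge y\subseteq x'\wedge y', \tag{6}$$

and some edge $r$ in a third wing forms a good pair with $x$ such that $x\wedge r=x\wedge y$.

**Proof** If $x,x'$ lie in different wings, use Lemma 8. If the pairs coincide, (3) is trivial. So we may assume that both pairs use the same two wings, and that no pair between these wings is dominant.

By Lemma 6 there are edges $r,r'$ outside these wings with $R\supsetneq X\cap Y$ and $R'\supsetneq X'\cap Y'$. We cannot have both $R\subseteq X'\cap Y'$ and $R'\subseteq X\cap Y$. Hence we may take $r=r'$, and $r$ is comparable with exactly one edge of each pair.

If these edges are $x,x'$, then $r\wedge y=x\wedge y$. Lemma 8 for $(r,y),(x',y')$ gives the first inclusion of (3), and the second is symmetric. If they are $y,y'$, we obtain (6) in the same way.

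It remains to exclude that they are, say, $x$ and $y'$. In that case $r$ is incomparable with $y$ and $x'$. So $y,x'$ are comparable, and
$$x\wedge y=r\wedge y=r\wedge x'=x'\wedge y'.$$
As the pairs are not crossed, $(x,y')$ is good. Lemma 6 gives $R\subseteq X\cap Y'$, so $x\wedge y'\ne x\wedge y$.

Since $(x,y')$ is not dominant, an edge in a third wing forms a good pair of meet $x\wedge y'$ with $x$ or with $y'$. But $x$ and $y'$ each form a good pair of meet $x\wedge y$ within the two wings. This contradicts Lemma 6. □

A *run* is a good path with at least three edges whose first and last pairs are not straight and whose other pairs are straight. All its edges except the first and the last are *internal*. The path $P$ is a union of runs, and each of $t_2,\dots,t_{k-2}$ is internal in one of them.

The black sites of a run are determined by its first edge, the wing of its second edge and its last edge. For each of these $O(n^3)$ choices we find the best run by dynamic programming along the wings, and we put it on a list. By (5), the runs of $P$ are on the list.

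Suppose that listed runs $W,W'$ have internal edges in the same wing. Orient them alike there, and follow them in both directions as long as both pairs are straight. This gives a *common stretch*: a sequence of black sites between which both runs have internal edges in the same wings. At each of its sites, including the two extreme ones, the pairs of $W$ and $W'$ are either crossed or not.

**Rule 1** Let $s$ and $u$ be the first and last sites of a common stretch at which the pairs are not crossed, and suppose $s\ne u$. Replace the edges of $W$ between $s$ and $u$ by those of $W'$. If the resulting path is better than $W$, delete $W$ from the list.

The resulting path need not be good, so the rule requires justification.

**Lemma 12** (a) If $W$ and $W'$ both survive Rule 1, their edges between $s$ and $u$ coincide.

(b) Rule 1 deletes no run of $P$.

**Proof** Let $(x,y)$ and $(x',y')$ be the pairs of $W$ and $W'$ at $s$, with $y,y'$ leading towards $u$. If $s$ is the first site of the stretch, Lemma 11 applies. Otherwise the pairs at the preceding site are crossed, and Lemmas 9 and 8 give (3). The ends are distinct as Lemma 9 requires, because runs are paths. So (3) or (6) holds at $s$, and likewise at $u$.

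(a) It follows that exchanging the two segments does not decrease $\operatorname{val}(W)+\operatorname{val}(W')$. If the segments differ, one of the two paths becomes better.

(b) Let $W$ be a run of $P$, and let $\tilde P$ be the result of the replacement in $P$. By (5) it suffices to show that $\tilde P$ is safe. Let $e$ be a multiple client missed by $T(\tilde P)$. All black sites covering $e$ lie on $P$.

Suppose that one of them lies outside the segment from $s$ to $u$. Then $T$ misses $e$, by Theorem 2(b). So $e$ lies in $L_0$ or in $L(t)$ for an edge $t$ of $P$, and such an edge $t$ has not been replaced.

If one of them lies strictly between $s$ and $u$, then Lemma 5 for $W'$ gives $e\in L(t)$ for an inserted edge $t$.

So assume that the black sites of $e$ are exactly $s$ and $u$. The pair of $\tilde P$ at $s$ is $(x,y')$. There are three cases.

- *The pair is good.* Lemma 4(a) gives $u=\bar y'$, and then $e\in L(y')$.
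- *$Y'\subseteq X$.* Then (3) fails, so (6) holds and we have the edge $r$ of Lemma 11. Moreover $X\cap R=X\cap Y\supseteq Y'\ne\emptyset$. Since $x$ misses $e$ and $u\ne\bar x$, (2) gives both $u=\bar y$ and $u=\bar r$. This is impossible.
- *$X\subseteq Y'$.* Then (6) fails, and (3) gives $X'\cap Y'\ne\emptyset$. Since $u\neq\bar x'$, (2) gives $u=\bar y'$. Let $z'$ follow $y'$ on $W'$. If $e\notin L(y')$, then $x'$ and $z'$ cover $e$, and $(x';y',z',\bar x')$ is a long claw. Here $e$ is the inner client of $z'$, and the outer client of $y'$ is a private client of $u$ missed by $z'$. Hence $e\in L(y')$. □

After applying Rule 1 to all pairs of runs and all their common stretches, we apply the following rule as long as possible.

**Rule 2** Delete a run if it contains a pair $(x,y)$, in either order, such that $y\ne t_1,t_{k-1}$ and no listed run contains this pair with $y$ internal.

The runs of $P$ survive this rule as well. Pairs and edges of surviving runs are called *live*. Rule 2 and Lemma 12(a) give the following fact.

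(∗) Let $(x,y),(x',y')$ be live and not crossed, with $y\ne y'$ in the same wing. Then they extend to good paths $x,y,z$ and $x',y',z'$ whose pairs at $\bar y$ are crossed.

### Reduction to matching

**Lemma 13** Let $s$ be a black site with a live pair. All live pairs at $s$ have the same meet $K_s$. Put $K^\circ=K_s\cap\Pi(s)$. The live edges at $s$ can be divided into two *sides* such that:

(a) the edges of a live pair are on opposite sides;

(b) edges in different wings and on opposite sides form a good pair with meet $K_s$;

(c) edges $x,y$ in different wings and on the same side have $X\cap Y\supsetneq K^\circ$.

**Proof** Take live pairs $(x,y),(x',y')$ with meets $K,K'$.

First suppose that they use four wings. If $X'\subseteq X\cap Y$, then by Lemma 6 the edge $y'$ is incomparable with both $x$ and $y$, which is impossible. So $x'$ forms a good pair of meet $K$ with $x$ or $y$, and Lemma 6 gives $K=K'$.

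Next let $y,y'$ lie in one wing. Crossed pairs have $K=K'$ by definition. For pairs that are not crossed we prove more:

$$(x,y')\text{ and }(x',y)\text{ are good, and all four meets are equal.} \tag{7}$$

If $x\ne x'$, the triples $x,x',y$ and $x,x',y'$ are tame, either by Lemma 6(a) or by (∗) and Lemma 9. By Lemma 8 we may therefore assume $X'\subseteq X$. By Lemma 6, or trivially if $x=x'$, the pair $(x,y')$ is good with meet $K'$. This proves (7) if $y=y'$.

If $y\ne y'$, take the paths given by (∗). By Lemma 9(a), $X\cap Y$ and $X\cap Y'$ are nested, so $X\not\subseteq Y\cup Y'$. Property (A) then yields a client in $(Y\cap Y')\setminus X$. Because of this client, Lemma 9(b) for $x$ shows that $y$ covers $x\wedge y'$. Hence $K'\subseteq K$.

In the same way, Lemma 9(b) for $x'$ gives $x'\wedge y\subseteq K'$. In particular $X'\not\subseteq Y$, so $(x',y)$ is good with meet $K$. Thus $K\subseteq K'$, and (7) follows.

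We now construct the sides. Let $\mathcal E$ be the set of all edges $x$ at $s$, live or not, with $X\supsetneq K^\circ$. It contains the live edges.

*Case 1: $\mathcal E$ has edges in at least three wings.* For $x,y\in\mathcal E$ in different wings, put $\sigma(x,y)=1$ if $X\cap Y=K^\circ$, and $\sigma(x,y)=0$ otherwise. By Lemma 6, $\sigma$ has an even sum over the three pairs of any triple from three wings.

Choose $a,a',a''\in\mathcal E$ in different wings and compute modulo 2. Put $c(x)=\sigma(a,x)$ outside the wing of $a$, and $c(x)=c(a')+\sigma(a',x)$ inside it. The triples containing $a$, then $a'$, then $a''$ show that $\sigma(x,y)=c(x)+c(y)$ throughout. So $c$ defines sides that satisfy (a) and (c).

For (b), let $x,y$ be live with $\sigma(x,y)=1$, and take $r\in\mathcal E$ in a third wing. Say $\sigma(r,y)=1$, so that $r\wedge y=x\wedge y$. A live partner of $y$ lies outside the wing of $x$ or outside the wing of $r$. Lemma 6 therefore gives $x\wedge y=K_s$.

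*Case 2: $\mathcal E$ has edges in only two wings.* By Lemma 6 the live pairs are dominant. So they are straight, unless $s\in\{s_2,s_{k-1}\}$, where there is only one pair. We write all live pairs with their first edge in the same wing.

Let $(x,y),(x',y')$ be crossed. By Lemma 12(a), runs containing them are also crossed at $\bar x$ or at $\bar y$, say at $\bar y$. By Lemma 9, every triple $x'',y,y'$ with $x''$ in the wing of $x$ is tame. Taking $x''=x$ gives $Y\cap Y'=K^\circ$. Hence every live $x''$ in that wing is comparable with exactly one of $y,y'$. By (7), every live pair is crossed with exactly one of our two pairs.

This holds for any two crossed pairs. So the live pairs fall into two classes, one possibly empty, and two pairs are crossed exactly if they are in different classes. Let one side consist of the first edges of one class and the second edges of the other. Pairs with a common edge are not crossed, so this is consistent. Properties (a)–(c) follow from (7) and the definition of crossing. □

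Keep only the component of the multigraph of live edges that contains $s_1$. We form a weighted graph $H$ as follows.

- Each of $s_1,s_k$ gives one node.
- Every other black site $s$ gives one node for each side. These two nodes are joined with weight $\beta(\Pi(s))+\beta(K_s)$.
- A live edge $t$ joins the nodes of its sides at its two ends, with weight $g(t)$.

The live edges in a perfect matching of $H$ form a system $W$ that consists of a path from $s_1$ to $s_k$ and some disjoint cycles. We define $T(W)$ and safety as before. We define $\operatorname{val}(W)$ by (4), with $K_s$ in place of $x\wedge y$.

Up to a constant, $\operatorname{val}(W)$ is the weight of the matching. By Lemma 13, $P$ comes from a perfect matching, and its value is unchanged.

**Lemma 14** Every perfect matching of $H$ satisfies $w(T(W))\ge C+\operatorname{val}(W)$.

**Proof** By Lemma 13(b), the path and all cycles with at least three edges are good and have the meets $K_s$. By Lemma 3(a), no free client is covered by two components. So the argument of Lemma 10 applies, except to triangles and to cycles of two edges.

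*Triangles.* A free client covered by all three edges is counted $3-3=0$ times, which is harmless. We must exclude a client $e$ whose black sites are the three corners and which all three edges miss.

Some live edge $r$ leaves the triangle, say at $s$. Let $x,y$ be the edges of the triangle at $s$, with $x$ on the side of $r$. Then $(r,y)$ is good, so $r$ covers $e$ by Lemma 4(a). Also $R\cap X\ne\emptyset$, so $\bar r$ covers $e$ by Lemma 4(b). This is a contradiction.

*Cycles of two edges.* Let $t,t'$ have ends $s,u$ and be on opposite sides at both. Take paths $x,t,z$ and $x',t',z'$ within surviving runs, with $x,x'$ at $s$.

By Lemma 13(c), some private client of $s$ is covered by $x,t'$ and missed by $x',t$. Another is covered by $x',t$ and missed by $x,t'$. The same holds at $u$ with $z,z'$. These four clients provide the remaining inner and outer clients in the three long claws below.

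First, a client covered by $t,t'$ and missed by $x,z$ would give $(t';x,t,z)$. So every free or private client covered by both $t$ and $t'$ lies in $K_s\cup K_u$, and it is not counted twice.

Next, let $e$ be a multiple client covered by $s$ and missed by $t,t'$. If a black site $s'\ne s,u$ covered $e$, we would have $(s;t,t',s')$. So the black sites of $e$ are $s$ and $u$.

Finally, suppose $e\notin L(t)\cup L(t')$, so that $x,x',z'$ cover $e$. Put $v=x'$ if $x,x'$ lie in different wings, and $v=z'$ otherwise. Then $\bar x$ is not an end of $v$, and $(x;t',v,\bar x)$ is a long claw with $e$ as the inner client of $v$. Hence $W$ is safe. □

**Theorem 3** If $A$ has no long claw, then for any non-negative penalties, optimal $p$-sets for all $p=0,\dots,n$ can be found in strongly polynomial time.

**Proof** Start with the empty set and increase $p$ by one at a time. For the correct choice of the ends of $P$, a maximum weight perfect matching of $H$ gives
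$$w(T(W))\ge C+\operatorname{val}(W)\ge C+\operatorname{val}(P)=w(T),$$
by Lemmas 14 and 10. So $T(W)$ is optimal.

For each $p$ there are $O(n^9)$ sets to enumerate for $k\le4$, and $O(n^6)$ choices of ends for $k\ge5$. Each choice requires $O(n^3)$ dynamic programs, $O(n^6)$ comparisons of runs, the deletions of Rule 2, the construction of the sides and one matching computation. A maximum weight perfect matching can be found in strongly polynomial time (Edmonds, 1965). □

## 5. Some special cases

The following matrices have no long claw, so Theorems 1 and 3 apply to them.

*Arcs.* Let clients and sites be closed arcs of a circle, where covering means intersecting. This includes the line with radii at the clients, at the sites, or at both.

Suppose that there is a long claw. Choose a point $p_i$ common to $x_i$ and its outer client; it lies outside $a$. The union of $x_i$ and its inner client contains one of the two arcs that lead from $p_i$ to $a$. Two leaves use the same direction, so we may assume that $p_1$ lies in $x_2$ or in the inner client of $x_2$. Both are impossible.

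*Half-planes.* Let clients be points and sites be half-planes. In a long claw, the part of each leaf outside the other two is convex and meets the boundary line of the center. Of three such points on this line, the middle one lies in a half-plane that contains neither of the others. This is impossible.

*(3,5)-systems.* Here any three columns show at most five different rows (Bringmann et al., 2016). The first three columns of the long claw show six. So their result extends from complete covering to partial covering with penalties.

*Bipartite graphs without an induced $S_{3,3,3}$.* The incidence graph of the long claw is the tree $S_{3,3,3}$, which has three legs of three edges each. Taking the least $p$ with $B(p)=0$ under unit penalties, we find a smallest set cover whenever the incidence graph has no induced copy of this tree centered at a site.

Unequal setup costs $c_j$ can be modeled by giving each site $j$ a client of its own with penalty $\max_h c_h-c_j$. Our results apply if the enlarged matrix still has no long claw. This is so for the model of Van Hoesel and Wagelmans, and for matrices with at most two 1's per column.

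## 6. Concluding remarks

Convexity of the optimal penalty does not depend on the geometry of the line or on total unimodularity. Its only obstruction is the long claw, and excluding this obstruction already makes the problem solvable in polynomial time.

The polynomial has high degree, and we have made no attempt to lower it. Theorem 3 does not allow arbitrary setup costs, except as described in Section 5. Nor does it describe all tractable cases: coverage on trees is solvable by dynamic programming (Megiddo, Zemel and Hakimi, 1983), although long claws occur there.
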